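# Subset-Selection Based $\ell_p$ Low-Rank Approximation at All Ranks at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Dan, Wang, Zhang, Zhou and Ravikumar proved that the best $k$ columns of a matrix give a rank-$k$ approximation within a factor $c_{p,k}=(k+1)^{\max(1/p,1-1/p)}$ of the optimum in entry-wise $\ell_p$ loss. For $p\ge2$ they matched this with a Hadamard matrix tailored to one value of $k$. We ask how far the bound can be improved when the matrix is fixed and the rank varies.

For every $p$, we construct one matrix whose ratio is $\Omega(\sqrt{c_{p,K}})$ at half of the ranks $k<K$ or more. We also prove that for every matrix, the geometric mean of these $K$ ratios is $O(\sqrt K)$ when $p\le2$ and $O(\sqrt{K\log K})$ when $p\ge 2$. This determines the exponent at both endpoints, where the single-rank guarantee is $k+1$. For $p=1$, the largest possible median ratio is $\Theta(\sqrt K)$. For $p=\infty$, a logarithm is unavoidable: we construct matrices with geometric mean $\Omega(\sqrt K\log^{1/4}K)$.

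## 1 Introduction

Approximating a data matrix by one of low rank is a basic step in compression, numerical linear algebra and machine learning. The entry-wise $\ell_1$ loss makes the fit robust to outliers, and the $\ell_\infty$ loss controls every entry. Column subset selection (CSS) requires the approximation to be spanned by columns of the data. For $A\in\mathbb R^{n\times m}$ and $1\le p\le\infty$, define

$$\mathsf{OPT}_k=\min_{\operatorname{rank}X\le k}\|A-X\|_p,\qquad \mathsf{Err}_k=\min_{|J|=k}\ \min_Y\|A-A_JY\|_p,\qquad \rho_k=\frac{\mathsf{Err}_k}{\mathsf{OPT}_k}.$$

We set $\rho_k=1$ when $k\ge\operatorname{rank}A$.

Deshpande et al. [5] proved the tight bound $\rho_k\le\sqrt{k+1}$ for $p=2$, and Chierichetti et al. [2] proved $\rho_k\le k+1$ for all $p$. Dan et al. [3] sharpened the latter to $\rho_k\le c_{p,k}$. By shrinking one row of a Hadamard matrix, they showed that this is exactly tight when $p\ge2$ and $k+1$ is a power of two.

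That example is chosen after $k$ is known. In applications the matrix comes first, and one tries a range of ranks. How large can the ratios $\rho_0,\dots,\rho_{K-1}$ of a single matrix be simultaneously?

Several works bear on this question. For $p=2$, Dereziński, Khanna and Mahoney [4] construct matrices with $\rho_{k_i}^2\ge(1-\delta)(k_i-k_{i-1})$ at prescribed ranks $k_1<k_2<\cdots$. This certifies large ratios only at sparse ranks. Lower bounds for bi-criteria CSS give ratio $K^{1/p-1/2-\gamma}$ at most ranks when $p<2$ [9, 11], and $K^{1/2-\gamma}$ when $p=\infty$ [12], for any fixed $\gamma>0$. For $p=\infty$, a diagonal example of DeVore, Petrova and Wojtaszczyk [6] gives $\rho_k=\Omega(\sqrt k)$ at every rank.

On the positive side, the bi-criteria bounds of [9, 12] compare $\mathsf{OPT}_k$ with the error of many more than $k$ columns, so they do not control $\rho_k$ when $\mathsf{OPT}_k$ decays quickly. For greedy selection in a Banach space, Nguyen [10], refining [6], proves a loss of $\sqrt{k\log k}$ relative to a polynomial upper bound on the optimal errors. Our upper bound needs no decay assumption.

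### 1.1 Our Results

Write $\bar\rho_K=(\rho_0\cdots\rho_{K-1})^{1/K}$. Throughout, $c,C>0$ denote absolute constants. We first show that, for $p\ne2$, the bound $c_{p,k}$ can be improved polynomially on average over the ranks.

**Theorem 1 (Upper bound).** *Let $A$ be any matrix and $K\ge2$.*

*(a) If $1\le p\le2$, then for every $t>0$, at most $CK/t^2$ of the ranks $k<K$ have $\rho_k>t\sqrt K$. In particular, $\bar\rho_K\le C\sqrt K$.*

*(b) If $2\le p\le\infty$, then $\bar\rho_K\le\sqrt{10K\log_2K}$.*

Our main results are three constructions that limit any further improvement. Let $\operatorname{wt}(k)$ be the number of ones in the binary expansion of $k$.

**Theorem 2 (Lower bound from graded Hadamard matrices).** *Let $\delta>0$ and $1\le p\le\infty$.*

*(a) For $K=2^r$, there is an explicit real $K\times K$ matrix with*
$$\rho_k\ge(1-\delta)\,2^{(1-1/p)\operatorname{wt}(k)}\qquad\text{for every }k<K.$$
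*Hence $\bar\rho_K$, and at least half of the $\rho_k$, are at least $(1-\delta)K^{\frac12-\frac1{2p}}$.*

*(b) For $K=3^r$, there is an explicit complex $K\times K$ matrix with $\bar\rho_K\ge(1-\delta)K^{\frac12-\frac{\alpha}p}$, where $\alpha=\frac13\log_3\frac92<0.457$.*

The last rank $k=K-1$ in part (a) recovers the lower bound of [3].

**Theorem 3 (Lower bound for $p\le2$).** *For $0<\delta<1$ and $K\ge C\delta^{-8}$, there is a real matrix such that, for all $1\le p\le2$, all but $\delta K$ of the ranks $k<K$ satisfy $\rho_k\ge c\,\delta^3K^{1/(2p)}$.*

Thus no analysis can go below the order $\sqrt{c_{p,K}}$ at a typical rank. For $p=1$, Theorems 1 and 3 match up to a constant factor. For $p=\infty$, both Theorem 2 and the example of [6] give order $\sqrt K$, but this is not the largest possible order.

**Theorem 4 (Lower bound for $p=\infty$).** *For $p=\infty$ and infinitely many $K$, there is a real $K\times K$ matrix with $\bar\rho_K\ge c\sqrt K\,(\log K)^{1/4}$.*

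The table summarizes the bounds, with constants omitted in the last two columns.

| Range | Single-rank guarantee [3] | Statistic over $k<K$ | Lower bound | Upper bound |
|---|---|---|---|---|
| $p=1$ | $k+1$ | median | $\sqrt K$ | $\sqrt K$ |
| $1<p\le2$ | $(k+1)^{1/p}$ | median | $K^{1/(2p)}$ | $\sqrt K$ |
| $2<p<\infty$ | $(k+1)^{1-1/p}$ | geometric mean | $K^{1/2-1/(2p)}$ | $\sqrt{K\log K}$ |
| $p=\infty$ | $k+1$ | geometric mean | $\sqrt K\log^{1/4}K$ | $\sqrt{K\log K}$ |

The geometric mean in Theorem 1(b) cannot be replaced by a power mean of positive order. For $p=\infty$ and any $\lambda>0$, Theorem 2(a) gives a mean of order $\lambda$ of at least $(1-\delta)\big(\frac{1+2^\lambda}2\big)^{r/\lambda}$, which exceeds $\sqrt K$ by a power of $K$.

We do not determine the exponent for $1<p<\infty$ or the power of the logarithm for $p=\infty$. We also do not close the single-rank gap of [3] for $p<2$.

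### 1.2 Our Techniques

**Remark.** All matrices and coefficients are real, except in Theorem 2(b).

**Notations:** $M_x$ is column $x$ of $M$, and $M_J$ is the submatrix of columns in $J$. We write $\mathbb R^J$ for the vectors supported on $J$, $e_j$ for a coordinate vector, and $\mathsf{OPT}_s(F)$ for the optimal rank-$s$ error of a matrix $F$.

**Analysis in Previous Work:** Dan et al. [3] average over column subsets at one rank. Their proof uses only the optimal approximation at that rank. We use the optimal approximations at all ranks together.

**Averaging over Ranks:** For $p\le2$, a long stretch on which $\mathsf{OPT}_k$ is nearly constant makes the residual high-dimensional, which costs a factor. The same stretch supplies spare columns, and the two effects cancel at most ranks. For $p\ge2$, we use the triangular matrix that [6] associates with greedy selection, together with a weighted Hadamard inequality.

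**Lower Bounds:** We extend the example of [3] by giving every row its own scale. For $K=4$, the matrix is

$$\begin{pmatrix}1&1&1&1\\ \varepsilon&-\varepsilon&\varepsilon&-\varepsilon\\ \varepsilon^2&\varepsilon^2&-\varepsilon^2&-\varepsilon^2\\ \varepsilon^3&-\varepsilon^3&-\varepsilon^3&\varepsilon^3\end{pmatrix}.$$

As $\varepsilon\to0$, selecting $k$ columns amounts to interpolating the next row by the first $k$ rows. Every admissible choice of nodes has the same error. Here its $\ell_\infty$ norm is $1,2,2,4$ for $k=0,1,2,3$. The recursion behind these numbers is familiar from the row weights of Reed–Muller and polar codes [1].

For Theorem 4, we run many copies of this matrix out of step. Their errors then differ widely, which in effect dictates the order in which the copies must be served. We couple the copies by a matrix that is bad for that order.

For Theorem 3, we place a dense Gaussian block above sparse noise, as in [11], but with many layers of noise. We rule out every column subset by bounding the Gaussian measure of a polytope by its volume, in the manner of Gluskin [7].

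## 2 Analysis of Approximation Ratio Across Ranks

This section proves Theorem 1. We may assume $K\le\operatorname{rank}A$, since larger ranks have ratio $1$. Write $d_k=\mathsf{OPT}_k$, let $L^{(k)}$ be an optimal rank-$k$ approximation, and let $\delta_k(x)=\|A_x-L^{(k)}_x\|_p$. Then $\|\delta_k\|_p=d_k$.

Split the ranks into phases. Put $k_0=0$, and let $k_{i+1}$ be the least $k$ such that $d_k\le d_{k_i}/4$ or $k=K$. The process ends at $k_T=K$. Define

$$n_j=k_{j+1}-k_j\ \ (j<T),\qquad n_T=K,\qquad N_i=\sum_{j=i}^T2^{i-j}n_j.$$

The theorem rests on two lemmas.

**Lemma 1.** *If $1\le p\le2$ and $k_i\le k<k_{i+1}$, then $\rho_k^2\le CKN_i/(k-k_i+1)$.*

**Lemma 2.** *Let $G$ be a $K\times K$ matrix whose rows have Euclidean norms at most $r_0,\dots,r_{K-1}>0$. Suppose that for each $k<K$, some subspace of dimension at most $k$ is within Euclidean distance $u_k>0$ of every row. Then for $0<\theta<1$,*
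$$|\det G|\le\theta^{-K/2}\prod_{i<K}r_i^{\theta}\prod_{k<K}u_k^{1-\theta}.$$

*Proof of Theorem 1.* (a) By Lemma 1, at most $CN_i/t^2$ ranks in phase $i$ have $\rho_k>t\sqrt K$. Since $\sum_iN_i\le2\sum_jn_j=4K$, the first claim follows. Integrating over $t$ shows that the arithmetic mean of the $\rho_k$, and hence $\bar\rho_K$, is $O(\sqrt K)$.

(b) Delete the zero columns and put
$$w_x^2=\frac1K\sum_{k<K}\frac{\delta_k(x)^2}{d_k^2}>0,\qquad a_x=A_x/w_x.$$
The triangle inequality in $\ell_{p/2}$ gives $\|w\|_p\le1$. Choose $x_0,x_1,\dots$ greedily, so that $a_{x_k}$ has the largest $\ell_p$ distance $g_k$ from the span of the earlier choices. Then $0<\mathsf{Err}_k\le\|w\|_p\,g_k\le g_k$.

Let $\phi_i$ be a functional of dual norm $1$ that vanishes on $a_{x_0},\dots,a_{x_{i-1}}$ and has $\phi_i(a_{x_i})=g_i$. The $K\times K$ matrix $G_{ij}=\phi_i(a_{x_j})$ is triangular, with determinant $\prod g_i$. The greedy rule gives $|G_{ij}|\le g_i$, so we may take $r_i=\sqrt K g_i$.

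The matrix with entries $\phi_i(L^{(k)}_{x_j})/w_{x_j}$ has rank at most $k$. Comparing its rows with those of $G$, we may take $u_k^2=\sum_{j<K}\delta_k(x_j)^2/w_{x_j}^2$. This is positive because $G$ is nonsingular. By the definition of $w$, the mean of $u_k^2/d_k^2$ over $k<K$ is $K$. Hence $\prod u_k\le K^{K/2}\prod d_k$.

Lemma 2 now yields $\bar\rho_K^{\,2(1-\theta)}\le K/\theta$. With $\theta=1/(2\log_2K)\le\frac12$, we get
$$\bar\rho_K^{\,2}\le(K/\theta)^{1+2\theta}\le5K/\theta=10K\log_2K.\qquad\square$$

For Lemma 1 we use the following theorem of Guruswami and Sinop [8]. If $h\le k$ and $B$ has at least $k$ columns, then there are $J$ with $|J|=k$ and $Y$ such that
$$\|B-B_JY\|_F^2\le\frac{k+1}{k+1-h}\ \min_{\operatorname{rank}X\le h}\|B-X\|_F^2.\tag{1}$$

*Proof of Lemma 1.* Normalize $d_{k_i}=1$. Then $d_k>1/4$, and $d_{k_j}\le4^{1+i-j}$ for $i\le j\le T$.

*Step 1: rescale the columns.* Put $\eta_x=m^{-1/p}+\sum_{j=i}^T3^{j-i}\delta_{k_j}(x)$, so that $\|\eta\|_p\le17$. Define
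$$\mu_x=\eta_x^p/\|\eta\|_p^p,\qquad D=\operatorname{diag}(\mu_x^{1/2-1/p}),\qquad\tilde A=AD,\qquad\gamma_j=17\cdot3^{i-j}.$$
Write $\|M\|_{p,2}=(\sum_x\|M_x\|_p^2)^{1/2}$. Hölder's inequality and the bound $\delta_{k_j}\le3^{i-j}\eta$ give, respectively,
$$\|M\|_p\le\|MD\|_{p,2}\ \text{ for all }M,\qquad\|(A-L^{(k_j)})D\|_{p,2}\le\gamma_j.\tag{2}$$

*Step 2: make the subspaces nested.* Let $W_j$ be the row space of $L^{(k_j)}D$. Choose $V_T\supseteq W_T$ of dimension $K$. For $j=T-1,\dots,i$, choose $V_j\subseteq V_{j+1}$ of dimension $k_j$ containing $P_{j+1}W_j$, where $P_j$ is the orthogonal projection onto $V_j$.

Let $f=\tilde A^\top\phi$, where $\phi$ has dual norm at most $1$. By (2), $f$ is within Euclidean distance $\gamma_j$ of $W_j$. Therefore $\operatorname{dist}(f,V_j)\le\operatorname{dist}(f,V_{j+1})+\gamma_j$, and summing gives $\operatorname{dist}(f,V_j)\le2\gamma_j$. By duality,
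$$\|\tilde Az\|_p\le2\gamma_j\|z\|_2\qquad\text{for }z\perp V_j.\tag{3}$$

*Step 3: pass to the Frobenius norm.* Put $\Delta=(A-L^{(K)})D$, and note that $\tilde A(I-P_T)=\Delta(I-P_T)$. For $i\le j<T$, let $B^{(j)}=2\gamma_j(P_{j+1}-P_j)$. Let $B^{(T)}$ be the vertical stack of $\sqrt{2K}\operatorname{diag}(\|\Delta_x\|_p)$ and $\sqrt2\gamma_TP_T$. In all cases $\|B^{(j)}\|_F^2\le4\gamma_j^2n_j$.

Suppose that $z$ has at most $K$ nonzero entries. Cauchy–Schwarz gives $\|\Delta z\|_p+\|\Delta P_Tz\|_p\le\|B^{(T)}z\|_2$. With $\Lambda=\|\tilde A\|_{p,2}$, this and (3) give
$$\|\tilde Az\|_p\le\Lambda\|P_iz\|_2+\sum_{j=i}^T\|B^{(j)}z\|_2\le\sqrt3\,\|Bz\|_2,\tag{4}$$
where $B$ is the stack of $\Lambda P_i$ and the matrices $2^{(j-i)/2}B^{(j)}$.

The first block of $B$ has rank $k_i$, and the other blocks have total squared Frobenius norm at most $CN_i$. Apply (1) with $h=k_i$. Column $x$ of $B-B_JY$ is $Bz$ for a vector $z\in e_x+\mathbb R^J$ with at most $k+1\le K$ nonzero entries. By (2) and (4),
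$$\mathsf{Err}_k^2\le\|\tilde A-\tilde A_JY\|_{p,2}^2\le3\|B-B_JY\|_F^2\le\frac{CKN_i}{k-k_i+1}.$$
Dividing by $d_k^2>1/16$ proves the lemma. $\square$

*Proof of Lemma 2.* Replacing $u_k$ by $\min_{l\le k}u_l$, we may assume that $u_k$ is non-increasing. Let $\sigma_0\ge\dots\ge\sigma_{K-1}$ be the singular values of $\operatorname{diag}(r_i^{-\theta})G$. By the Eckart–Young theorem,
$$\sum_{j\ge k}\sigma_j^2\le\sum_ir_i^{-2\theta}\min(u_k^2,r_i^2).$$
Put $\alpha_k=u_k^{-2(1-\theta)}$ and $\alpha_{-1}=0$. Multiply by $\alpha_k-\alpha_{k-1}\ge0$ and sum over $k$ to get
$$\sum_j\alpha_j\sigma_j^2\le\sum_ir_i^{-2\theta}\int_0^\infty\min\big(t^{-1/(1-\theta)},r_i^2\big)\,dt=\frac K\theta.$$
The AM–GM inequality gives $\prod_j\alpha_j\sigma_j^2\le\theta^{-K}$, which is the claim. $\square$

## 3 Lower Bounds

We prove Theorems 2 and 4 here, and Theorem 3 in Appendix A. All three use *graded* matrices. Given blocks of rows $F^{(0)},F^{(1)},\dots$, let $A(\varepsilon)$ be the stack of the blocks $\varepsilon^\ell F^{(\ell)}$.

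**Lemma 3.** *Fix $\ell$. Let $F=F^{(\ell)}$, and let $V$ be the stack of the earlier blocks, with $v$ rows in total. For a column set $J$, define*
$$\beta_j(J)=\inf\{\|Fz\|_p:\ z\in e_j+\mathbb R^J,\ Vz=0\},\qquad\inf\emptyset=\infty.$$
*Suppose that $a,d>0$, that $\mathsf{OPT}_s(F)\le d$, and that $\|\beta(J)\|_p\ge a$ whenever $|J|=v+s$. Then $\liminf_{\varepsilon\to0}\rho_{v+s}\ge a/d$. The same holds over $\mathbb C$.*

*Proof.* Keep the earlier blocks, approximate $F$ with rank $s$, and discard the later blocks. This gives $\mathsf{OPT}_{v+s}\le(d+o(1))\varepsilon^\ell$.

Now suppose that $z_\varepsilon\in e_j+\mathbb R^J$ and $\|A(\varepsilon)z_\varepsilon\|_p\le t\varepsilon^\ell$ along a sequence $\varepsilon\to0$. Then $Vz_\varepsilon\to0$ and $\|Fz_\varepsilon\|_p\le t$. The pairs $(Vz_\varepsilon,Fz_\varepsilon)$ lie in a fixed affine subspace, which is closed. Taking a limit point shows that $\beta_j(J)\le t$.

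Hence the distance from column $j$ to the span of the columns $J$, divided by $\varepsilon^\ell$, has lower limit at least $\beta_j(J)$. There are finitely many $j$ and $J$, so the lemma follows. $\square$

If $\operatorname{rank}V_J<\operatorname{rank}V$, then some $\beta_j(J)$ is infinite. We therefore only need to consider sets $J$ with $\operatorname{rank}V_J=\operatorname{rank}V$.

### 3.1 Graded Hadamard Matrices

Let $b\in\{2,3\}$, and let $\Omega$ be the set of $b$-th roots of unity. Any two distinct points of $\Omega$ are at the same distance $\kappa$, where $\kappa=2$ for $b=2$ and $\kappa=\sqrt3$ for $b=3$. For $k=\sum_{i=1}^rk_ib^{i-1}$ with digits $0\le k_i<b$, define functions on $\Omega^r$ by
$$h_k(x)=x_1^{k_1}\cdots x_r^{k_r},\qquad\mathcal V_k=\operatorname{span}(h_0,\dots,h_{k-1}).$$
For $b=2$, the $h_k$ are the rows of the Sylvester–Hadamard matrix. Call $J\subseteq\Omega^r$ *unisolvent* for $\mathcal V_k$ if $|J|=k$ and no nonzero function in $\mathcal V_k$ vanishes on $J$.

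**Lemma 4.** *Let $J$ be unisolvent for $\mathcal V_k$, and let $y$ be the unique function in $h_k+\mathcal V_k$ that vanishes on $J$. Then $y$ has exactly $\prod_i(b-k_i)$ nonzero entries, each of modulus $\kappa^{k_1+\dots+k_r}$.*

*Proof.* We use induction on $r$; the case $r=0$ is trivial. Write $t=k_r$, $k=tb^{r-1}+k'$ and $x=(x',x_r)$. A function lies in $\mathcal V_k$ exactly when it has degree at most $t$ in $x_r$ and its coefficient of $x_r^t$ lies in $\mathcal V_{k'}$.

Every fiber $\{x'\}\times\Omega$ contains at least $t$ points of $J$. Otherwise some nonzero polynomial of degree below $t$ on that fiber, extended by zero, would vanish on $J$. Every fiber contains at most $t+1$ points of $J$, because evaluations at the points of $J$ are independent on $\mathcal V_k$. So the set $J'$ of those $x'$ whose fiber contains $t+1$ points has size $k'$.

For a function $f$ on $\Omega^{r-1}$ that vanishes on $J'$, put
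$$\hat f(x',x_r)=f(x')\prod_{\zeta:\,(x',\zeta)\in J}(x_r-\zeta).$$
Then $\hat f$ vanishes on $J$ and has degree at most $t$ in $x_r$, and its coefficient of $x_r^t$ is $f$. It follows that $J'$ is unisolvent for $\mathcal V_{k'}$. It also follows that $y=\widehat{y'}$, where $y'\in h_{k'}+\mathcal V_{k'}$ vanishes on $J'$. Each nonzero entry of $y'$ thus produces $b-t$ nonzero entries of $y$, with modulus multiplied by $\kappa^t$. $\square$

*Proof of Theorem 2.* Take $F^{(k)}=h_k$ for $k<K=b^r$, and apply Lemma 3 with $s=0$ and $d=K^{1/p}$. Let $J$ be unisolvent. If $z\in e_j+\mathbb C^J$ and $Vz=0$, then $h_kz=yz=y_j$. Hence $\|\beta(J)\|_p=\|y\|_p$, and Lemma 4 gives
$$\liminf_{\varepsilon\to0}\rho_k\ge\prod_{i=1}^r\kappa^{k_i}\Big(1-\frac{k_i}b\Big)^{1/p}.$$
For $b=2$, this is $2^{(1-1/p)\operatorname{wt}(k)}$, and $\operatorname{wt}(k)$ is distributed symmetrically about $r/2$. For $b=3$, each digit contributes $\sqrt3\,(2/9)^{1/(3p)}$ to the geometric mean. Taking $\varepsilon$ small proves both parts. $\square$

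### 3.2 A Logarithmic Gain for $p=\infty$

Let $q$ be a power of two and $H$ a $q\times q$ Hadamard matrix. Define
$$\Sigma=\operatorname{diag}(2^{q-1},\dots,2,1),\qquad B=H\Sigma H^\top,\qquad G=\begin{pmatrix}I&B\\0&I\end{pmatrix}.$$
All entries of $B$ have modulus at most $2^q$.

**Lemma 5.** *For $p=\infty$, we have $\prod_{s<2q}\mathsf{OPT}_s(G)\le(2/q)^{2q}$.*

*Proof.* For $s<q$, keep only the $s$ largest rank-one terms of $B$. This gives $\mathsf{OPT}_s(G)\le2^{q-s}$. For $s=q+j$, write
$$G=\begin{pmatrix}I&B\\B^{-1}&I\end{pmatrix}-\begin{pmatrix}0&0\\B^{-1}&0\end{pmatrix}.$$
The first matrix has rank $q$, and $B^{-1}=q^{-2}H\Sigma^{-1}H^\top$. Keeping the $j$ largest terms of $B^{-1}$ in the second matrix gives $\mathsf{OPT}_{q+j}(G)\le2^{1-j}q^{-2}$. Multiplying these bounds proves the lemma. $\square$

*Proof of Theorem 4.* Let $q$ be large, and put $r=(1200q)^2$, $N=2^r$ and $K=4qN$.

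*The construction.* The columns form $4q$ disjoint copies of $\{\pm1\}^r$. Give copy $c$ an independent uniform shift $a_c\in\{0,\dots,\sqrt N-1\}$. A row placed on one copy is zero on the other copies. The first block consists of the rows $h_i$ with $i<a_c$ on copy $c$, for every $c$.

Next come the stages $t=0,\dots,N-\sqrt N-1$. At stage $t$, the *current row* of copy $c$ is $h_{t+a_c}$, and its *weight* is $2^{X_c}$, where $X_c=\operatorname{wt}(t+a_c)$. Sort the copies by decreasing weight and cut the list into quarters. The first and third quarters form one group, and the second and fourth form another.

For each group in turn, let $f_1,\dots,f_{2q}$ be its current rows, with weights $\omega_1\ge\dots\ge\omega_{2q}$. Append the block
$$F=G\begin{pmatrix}f_1\\ \vdots\\ f_{2q}\end{pmatrix}.$$
After the last stage, append all unused rows $h_i$ of all copies as a final block.

*The ratios within a block.* Fix one of the blocks $F$ and $0\le s<2q$. Every column of $F$ is a column of $G$ up to sign, so $\mathsf{OPT}_s(F)\le\mathsf{OPT}_s(G)$.

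Since $G$ is invertible, the row space of $V$ is a direct sum of spaces $\mathcal V_{k(c)}$, one for each copy. Let $|J|=v+s$ and $\operatorname{rank}V_J=v$. Then $J$ has at least $k(c)$ columns in copy $c$. In all but at most $s$ copies it has exactly $k(c)$, and these form a unisolvent set. Let $S\subseteq[2q]$ index the exceptional copies of the present group.

Choose a nonzero $u\in\mathbb R^{2q}$, supported on the first $s+1$ coordinates, such that $\gamma=G^\top u$ vanishes on $S$. Let $\beta^*=\|\beta(J)\|_\infty$. We claim that
$$|\gamma_i|\,\omega_i\le\beta^*\|u\|_1\qquad\text{for every }i.\tag{5}$$
This is clear for $i\in S$. For $i\notin S$, Lemma 4 gives a column $j$ in the copy of $f_i$ with $|y_j|=\omega_i$. Let $z\in e_j+\mathbb R^J$ satisfy $Vz=0$. Then $f_iz=y_j$, and $z$ vanishes on every other non-exceptional copy. So $u^\top Fz=\gamma_iy_j$, which proves (5).

By the form of $G$, we have $u_i=\gamma_i$ for $i\le q$, and $u_{q+l}=\gamma_{q+l}-\sum_{i\le q}B_{il}\gamma_i$. Hence
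$$\|u\|_1\le\sum_{i\le s+1}|\gamma_i|+\mathbf 1_{s\ge q}\;q2^q\sum_{i\le q}|\gamma_i|.$$
Substituting (5) gives $\beta^*\ge\omega_{s+1}/\lambda_s$, where
$$\lambda_s=\sum_{i\le s+1}\frac{\omega_{s+1}}{\omega_i}+q^22^q\,\frac{\omega_{q+1}}{\omega_q}.$$
By Lemmas 3 and 5,
$$\liminf_{\varepsilon\to0}\prod_{s<2q}\rho_{v+s}\ge\prod_{s<2q}\frac{q\,\omega_{s+1}}{2\lambda_s}.\tag{6}$$

*The losses $\lambda_s$ are small on average.* Fix a stage $t$. The low $r/2$ bits of $t+a_c$ are uniform, and the remaining bits take at most two values. Thus the $X_c$ are independent, and each takes any given value with probability at most $3/\sqrt r=1/(400q)$.

Add up the $4q$ numbers $\lambda_s$ of this stage. Their first terms contribute at most $4q+\sum_{c<c'}2^{-|X_c-X_{c'}|}$. This has expectation at most $4q+8q^2\cdot\frac3{400q}\le5q$.

If $\omega_{q+1}/\omega_q>4^{-q}$ in either group, then for some copy $c$, all $q$ copies of the intervening quarter have their values in $[X_c,X_c+2q-1]$. By a union bound, this has probability at most $4q\,2^{4q}\,200^{-q}\le4q\,8^{-q}$. So the second terms contribute at most $4q^32^q(4^{-q}+4q\,8^{-q})\le q$ in expectation.

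We can therefore fix the shifts so that the arithmetic mean of all the $\lambda_s$, over all stages, is at most $3/2$. The same then holds for their geometric mean.

*Conclusion.* We have $\prod_{i<N}2^{\operatorname{wt}(i)}=N^{N/2}$. For each copy, the stages omit $\sqrt N$ of these factors, each at most $N$. Multiply (6) over all blocks, and use $\rho_k\ge1$ at the remaining ranks. For large $q$,
$$\liminf_{\varepsilon\to0}\bar\rho_K\ge(q/3)^{1-1/\sqrt N}\,N^{1/2-1/\sqrt N}>\frac{q\sqrt N}4=\frac{\sqrt{qK}}8.$$
Since $\log K\le Cq^2$, the theorem follows. $\square$

## Appendix A: Lower Bound for $1\le p\le2$

We prove Theorem 3 with $12\delta K$ exceptional ranks, assuming that $\delta\le1/12$ is a power of two and $K\ge2^{25}\delta^{-8}$. The stated form follows by rescaling $\delta$.

We use two standard facts about a standard Gaussian vector $g\in\mathbb R^d$. A 1-Lipschitz function of $g$ falls $t$ below its median with probability at most $e^{-t^2/2}$. Also, $\Pr(\|g\|_2>\sqrt d+t)\le e^{-t^2/2}$.

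Let $\nu$ be a power of two with $2K\le\nu^2<8K$, and set
$$m=\nu^2,\qquad\tau=64/\delta^2,\qquad R=\tau\nu,\qquad q=\delta R,\qquad D=\delta m,\qquad\lambda=\sqrt{\delta\nu}/4.$$
Then $\nu\ge2\tau^2$ and $R\le K$. Identify the columns with the affine plane $\mathbb F_\nu^2$, and let $S_1,\dots,S_R$ be the lines in $\tau$ of its parallel classes.

The top block $G=F^{(0)}$ is a $D\times m$ standard Gaussian matrix. It is followed by $\lceil K/R\rceil$ *sparse blocks* with $R$ rows each. Row $i$ of a sparse block has standard Gaussian entries on $S_i$ and is zero elsewhere. All Gaussian entries are independent.

**Lemma 6.** *Let $P$ be a fixed orthogonal projection in $\mathbb R^m$ of rank at least $D$, and let $F$ be a sparse block. With probability at least $1-e^{-2m}$, the matrix $FP$ has $R-q$ singular values that are at least $\lambda$.*

*Proof of Theorem 3.* Call a rank $k<K$ *covered* if $k=D+(\ell-1)R+s$ with $\ell\ge1$ and $0\le s\le R-2q$. At most $D+2q\lceil K/R\rceil\le12\delta K$ ranks are not covered. Fix a covered rank $k$ and a set $J$ of size $k$. Let $F=F^{(\ell)}$, and let $U$ be the stack of the earlier sparse blocks.

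*Step 1: condition on $U$ and $F$.* Each row of $U$ has $\nu$ Gaussian entries, and each column has at most $K/\nu\le\nu$. By Hall's theorem the rows can be matched to distinct columns in their supports, so $U$ has full row rank almost surely. If $U_J$ has smaller rank, then $\|\beta(J)\|_p=\infty$.

Otherwise, $\mathcal H=\{z\in\mathbb R^J:Uz=0\}$ has dimension $D+s$. For each $j\notin J$, fix $z^j\in e_j+\mathbb R^J$ with $Uz^j=0$. Let $P$ be the orthogonal projection onto $\mathcal H$, and suppose that $F$ satisfies the conclusion of Lemma 6.

Let $E\subseteq\mathcal H$ be spanned by the top $s+q\le R-q$ right singular vectors of $FP$, and let $P_E$ be the orthogonal projection onto $E$. There is a linear map $T:\mathbb R^R\to E$ of operator norm at most $1/\lambda$ such that $TFw=P_Ew$ for all $w\in\mathcal H$.

*Step 2: condition on $G_J$.* The space $E'=\mathcal H\cap E^\perp$ has dimension $D-q$. Choose a $q\times D$ matrix $Z$ with orthonormal rows, depending only on $G|_{E'}$, such that $ZG$ vanishes on $E'$. Then $\Gamma=ZG|_E$ is a $q\times(s+q)$ standard Gaussian matrix. So $\|\Gamma\|_F\le2\sqrt{qR}$, except with probability at most $e^{-qR/2}\le e^{-2m}$. Suppose that this holds, and put $M=\Gamma T$.

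*Step 3: expose the other columns of $G$.* Let $j\notin J$, and suppose that $z\in e_j+\mathbb R^J$ satisfies $Uz=0$ and $Gz=0$. Then $z-z^j\in\mathcal H$, and
$$0=ZGz=ZGz^j+M(Fz-Fz^j).$$
Call $j$ *cheap* if some such $z$ has $\|Fz\|_1\le\eta:=\delta\nu/25$. If $j$ is cheap, then $ZG_j$ lies in a translate of $\eta M(B_1^R)$, where $B_1^R$ is the unit $\ell_1$ ball. This translate is determined by $U$, $F$ and $G_J$. Given these, the vectors $ZG_j$ for $j\notin J$ are independent standard Gaussians in $\mathbb R^q$.

By Carathéodory's theorem, $M(B_1^R)$ is covered by the cross-polytopes spanned by $q$ columns of $M$. Cauchy–Schwarz, Cauchy–Binet and AM–GM give
$$\operatorname{vol}M(B_1^R)\le\frac{2^q}{q!}\sum_{|I|=q}|\det M_I|\le\frac{2^q}{q!}\binom Rq^{1/2}\Big(\frac{\|M\|_F^2}q\Big)^{q/2}\le\Big(\frac{2e}q\sqrt{\frac e\delta}\,\frac{2\sqrt R}\lambda\Big)^q\le\Big(\frac9{\delta\nu}\Big)^q.$$
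The Gaussian density is at most $1$, so each $ZG_j$ lands in its translate with probability at most $(9/25)^q\le e^{-q}$. Hence the probability that at least $m/4$ columns are cheap is at most $2^me^{-qm/4}\le e^{-2m}$.

At least $m/2$ columns lie outside $J$, and each one that is not cheap has $\beta_j(J)\ge R^{1/p-1}\eta$. So, except with probability at most $3e^{-2m}$,
$$\|\beta(J)\|_p\ge(m/4)^{1/p}R^{1/p-1}\eta\qquad\text{for all }1\le p\le2.\tag{7}$$

*Step 4: take a union bound.* There are at most $2^m$ sets $J$. A sparse block has $\tau m$ nonzero entries, so except with probability at most $e^{-\tau m/2}$ it satisfies
$$\mathsf{OPT}_s(F)\le\|F\|_p\le(\tau m)^{1/p-1/2}\|F\|_F\le2(\tau m)^{1/p}.$$
The total failure probability is less than $1$. Fix an outcome in which all these bounds hold. By (7) and Lemma 3, every covered rank has
$$\liminf_{\varepsilon\to0}\rho_k\ge\frac{(m/4)^{1/p}R^{1/p-1}\eta}{2(\tau m)^{1/p}}\ge\frac{\delta\nu^{1/p}}{200\,\tau}\ge c\,\delta^3K^{1/(2p)}.$$
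Finally, for matrices of a fixed size, $\log\rho_k$ is Lipschitz in $1/p$, uniformly in the matrix. Applying the bound on a fine finite grid of exponents therefore gives one $\varepsilon$ that works for all $p\in[1,2]$. $\square$

*Proof of Lemma 6.* Passing to a subspace only lowers singular values, so assume that $P$ has rank $D$. Put $W=FPF^\top$ and $\theta=D/\nu=\delta\nu$. The matrix $\mathbb EW$ is diagonal, with entries $\theta_i=\sum_{x\in S_i}P_{xx}$.

Two non-parallel lines meet in exactly one point. So the spaces of mean-zero functions that are constant along different parallel classes are orthogonal. Bessel's inequality for the function $x\mapsto P_{xx}$ gives
$$\sum_i(\theta_i-\theta)^2\le\nu\sum_xP_{xx}^2\le\nu D.$$
Moreover, $\operatorname{Var}W_{ij}\le2\sum_{x\in S_i,\,x'\in S_j}P_{xx'}^2$. Each point lies on $\tau$ lines, so these variances sum to at most $2\tau^2D\le\nu D$. Thus $\mathbb E\|W-\theta I\|_F^2\le2\nu D$. By Markov's inequality, with probability at least $1/2$, at most $16\nu D/\theta^2=q/4$ eigenvalues of $W$ are below $\theta/2$.

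Let $\psi$ be the Frobenius distance from $FP$ to the matrices of rank at most $R-q$. Then $\psi^2$ is the sum of the $q$ smallest eigenvalues of $W$, so $\psi$ has a median of at least $\frac12\sqrt{q\theta}$. The function $\psi$ is 1-Lipschitz in the Gaussian entries. Hence $\psi\ge\frac14\sqrt{q\theta}$, except with probability at most $e^{-q\theta/32}=e^{-2m}$.

In that case, the largest of the $q$ smallest singular values of $FP$ is at least $\sqrt\theta/4=\lambda$, and so are the $R-q$ singular values above it. $\square$
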